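\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Beyond block $\omega$-circulant preconditioners:\\
stable time diagonalization for accretive schemes on arbitrary meshes}
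\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block $\omega$-circulant preconditioners split an all-at-once system into independent shifted spatial problems, but they rely on a Toeplitz time matrix and hence on equal time steps. We remove this restriction for linear problems whose spatial matrix is accretive and independent of time. Let $D$ be any $n\times n$ time matrix with $D+D^*$ positive semi-definite. This includes the $\theta$-method with $\theta\ge\frac12$ and Gauss, Radau and discontinuous Galerkin methods of any order, on any mesh. For $0<\eta\le\frac12$, we construct an approximate inverse of the all-at-once matrix with residual norm at most $\eta$. It consists of a single round of $\mathcal{O}(n\log(\log(2n)/\eta))$ independent shifted solves between two dense time transforms, whose norms have product $\mathcal{O}(\log(2n))$. The constants are absolute. For small $\eta$ and transforms of this size, the number of solves is optimal in the worst case up to a factor $\mathcal{O}(\log\log n)$. For distributed parabolic optimal control, we obtain a MINRES solver whose rate does not depend on the scheme, the meshes or the regularization parameter. For the Crank--Nicolson method, $n$ solves per iteration suffice: on every mesh, the analogue of the $\omega$-circulant matrix with a nonreal $\omega$, $|\omega|<1$, has an eigenvector matrix of condition number at most $|\omega|^{-1}|\im\omega|^{-1/2}$.
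\end{abstract}

\noindent{\bf Keywords:} $\omega$-circulant matrices, preconditioners, parallel-in-time, variable time steps, accretive matrices, characteristic function

\bigskip

\noindent{\bf AMS Subject Classification:} 65F08, 65F10, 65M22, 65Y05, 47A45

\section{Introduction}\label{sec:intro}

Diagonalization in time is one of the few parallel-in-time techniques that work for both diffusive and oscillatory problems; see the survey \cite{GWZ}. Our starting point is the distributed control problem treated by Fung and Hon \cite{FH},
\begin{equation}\label{eq:ocp}
\min_{y,u}\ \frac12\|y-g\|_{L^2(\Omega\times(0,T))}^2+\frac{\gamma}{2}\|u\|_{L^2(\Omega\times(0,T))}^2
\quad\text{subject to}\quad y_t-\mathcal{L}y=f+u,\quad y(\cdot,0)=y_0,
\end{equation}
with $\gamma>0$ and homogeneous boundary conditions.

We call a square matrix $A$ \emph{accretive} if $A+A^*\succeq0$. After discretization in space and a symmetric scaling by the mass matrix, $-\mathcal{L}$ becomes a matrix $K\in\CC^{m\times m}$. We assume only that $K$ is accretive and independent of time. It may therefore also describe convection, or a wave equation in first order form. A time discretization with $n$ unknowns turns the state equation into $\cT\mathbf{y}=\mathbf{f}+\mathbf{u}$, where
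\begin{equation}\label{eq:T}
\cT=D\otimes I_m+I_n\otimes K,\qquad D\in\CC^{n\times n}.
\end{equation}
The initial value is absorbed in $\mathbf{f}$, and the unknowns are scaled so that the Euclidean norm is the discrete $L^2$ norm. Minimizing the discrete cost gives
\begin{equation}\label{eq:A}
\cA\begin{bmatrix}\sqrt{\gamma}\,\mathbf{y}\\ \mathbf{p}\end{bmatrix}
=\begin{bmatrix}\mathbf{g}\\ \sqrt{\gamma}\,\mathbf{f}\end{bmatrix},\qquad
\cA=\begin{bmatrix}\alpha I&\cT^*\\ \cT&-\alpha I\end{bmatrix},\qquad
\alpha=\frac1{\sqrt\gamma},\qquad \mathbf{p}=\gamma\mathbf{u}.
\end{equation}

For the $\theta$-method with equal steps, $D$ is lower triangular Toeplitz. Replacing the initial condition by the wrap-around condition $y^{(0)}=\omega y^{(n)}$ makes it $\omega$-circulant, and a fast Fourier transform then decouples the time steps. The preconditioners of \cite{FH} are of this type, with complex $\omega$ of modulus one. That paper closes with two goals. One is parameter-independent convergence of the minimal residual (MINRES) method. The other is an extension to further time discretizations, which it expects to be possible while the Toeplitz structure survives.

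Graded and adaptive time meshes destroy this structure, as do variable orders. Imposing the wrap-around condition on such a mesh can fail badly. For the backward Euler method with only two step sizes, it produces exponentially ill-conditioned eigenvectors for every fixed $\omega\neq0$ (Example \ref{ex:BE}).

We show that no structure is needed: it is enough that $D$ is accretive. We allow somewhat more shifts than time steps, and look for an approximate inverse of $\cT$ of the form
\begin{equation}\label{eq:R}
\cR=(X\otimes I_m)\,(\Lambda\otimes I_m+I_N\otimes K)^{-1}\,(Y\otimes I_m),
\end{equation}
where $X\in\CC^{n\times N}$, $Y\in\CC^{N\times n}$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$. A product with $\cR$ requires $N$ independent solves with the matrices $\lambda_jI_m+K$, each with one right-hand side. The number $\|X\|\,\|Y\|$ takes the place of the eigenvector condition number. Our main result, Theorem \ref{thm:main}, states that for every accretive $D$ and every $0<\eta\le\frac12$ one can achieve
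\begin{equation}\label{eq:summary}
\|I-\cT\cR\|\le\eta,\qquad N\le Cn\log\frac{\log(2n)}{\eta},\qquad \|X\|\,\|Y\|\le C\log(2n).
\end{equation}
Here $C$ is an absolute constant, and the same $X,\Lambda,Y$ serve all accretive $K$ for which $\cT$ is nonsingular. The step sizes, their ratios, the order of the scheme and $T$ do not enter the bounds. Proposition \ref{prop:lower} gives a nearly matching lower bound on $N$. Theorem \ref{thm:minres} then provides a MINRES solver for \eqref{eq:A} with an absolute convergence rate.

Our second result concerns the Crank--Nicolson method, where the complex phase used in \cite{FH} turns out to be decisive. If $|\omega|<1$ and $\omega$ is not real, the wrap-around condition itself works on every mesh, with exactly $n$ solves per iteration (Theorem \ref{thm:CN}). For $\omega=\ii\epsilon$, the eigenvector condition number is at most $\epsilon^{-3/2}$, compared with about $\epsilon^{-1}$ on a uniform mesh. For real $\omega\in(-1,1)$, no mesh-independent bound exists (Example \ref{ex:real}).

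\begin{remark}
The bounds \eqref{eq:summary} concern the number of spatial solves and the amplification of errors. The transforms $X$ and $Y$ are dense, and the constant produced by our proof is large. The constants in Theorem \ref{thm:CN} are explicit and small. We report no numerical experiments.
\end{remark}

On uniform meshes, circulant-type preconditioners for \eqref{eq:ocp} were analyzed in \cite{WZ,BSM,FH}. Parameter-independent rates with a small real parameter $\epsilon$ were proved in \cite{LW,HFL,FH2}. The last two papers take $\epsilon=\mathcal{O}(\sqrt\tau)$ for the step size $\tau$, so that their transforms have condition number of order at least $\sqrt n$. Combining several values of $\omega$ to gain accuracy was proposed in \cite{KMZ}.

For unequal steps, direct diagonalization of $D$ goes back to Maday and R{\o}nquist \cite{MR}, and roundoff restricts it to few steps \cite{GWZ}. Circulant-type preconditioners have been adapted to perturbations of a uniform mesh \cite{GW} and to meshes that are uniform after a graded initial part \cite{ZGO}. Durastante and Mazza \cite{DM} use low-rank corrections to make the stage matrix of a single Runge--Kutta step normal. For self-adjoint parabolic problems there are also time-parallel preconditioners of a different kind, such as \cite{NS}.

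For a general matrix, a perturbation of relative size $\delta$ can reduce the eigenvector condition number to $\mathcal{O}(n^{3/2}/\delta)$, and the dependence on $\delta$ is essentially sharp \cite{Davies,BKMS}. Egerv\'ary's dilation \cite{Eg} is perfectly conditioned, but it uses dimension $n(k+1)$ to reproduce $k$ powers of a contraction. This is quadratic in $n$ when $k$ is comparable to the number of steps. To our knowledge, nearly linear size and logarithmic conditioning have not been obtained together before for general accretive matrices.

Section \ref{sec:prelim} collects facts on accretive matrices. Section \ref{sec:main} constructs and analyzes the preconditioners. Section \ref{sec:examples} verifies accretivity for standard schemes and gives the two counterexamples mentioned above.

\section{Preliminaries on accretive matrices}\label{sec:prelim}

Let $\HH=\{z\in\CC:\re z>0\}$, and write $z=x+\ii\xi$. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants, which may change from line to line. We need two classical results.

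\begin{lemma}[von Neumann's inequality, matrix-valued form \cite{Paulsen}]\label{lem:vN}
Let $\Psi=[\psi_{ij}]$ be a matrix of rational functions that are bounded on $\HH$, and let $K$ be accretive. Then the block matrix $\Psi(K)=[\psi_{ij}(K)]$ satisfies $\|\Psi(K)\|\le\sup_{s\in\HH}\|\Psi(s)\|$.
\end{lemma}

This is the usual statement for the unit disc, applied to the contraction $(K-I)(K+I)^{-1}$.

\begin{lemma}[Carleson's embedding theorem {\cite[Chapter II]{Garnett}}]\label{lem:Carleson}
Let $\mu$ be a positive measure on $\HH$ such that $\mu(\{0<x\le t,\ \xi_0\le\xi\le\xi_0+t\})\le at$ for all $t>0$ and $\xi_0\in\mathbb{R}$. Then every $f$ in the Hardy space $H^2(\HH)$ satisfies
\[
\int_\HH|f|^2\,d\mu\le Ca\int_{\mathbb{R}}|f(\ii\xi)|^2\,d\xi .
\]
\end{lemma}

Summing over components gives the same bound for vector-valued $f$.

Let $D$ be accretive with all eigenvalues in $\HH$. Choose a factorization $D+D^*=\Gamma\Gamma^*$ with $\Gamma\in\CC^{n\times d}$, $d\le n$. For $\re z\ge0$, define
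\begin{equation}\label{eq:Theta}
Z=zI+D^*,\qquad F(z)=\Gamma^*Z^{-1},\qquad G(z)=Z^{-1}\Gamma,\qquad \Theta(z)=I_d-\Gamma^*Z^{-1}\Gamma .
\end{equation}
The function $\Theta$ is the characteristic function of Liv\v{s}ic and of Sz.-Nagy and Foias \cite{SNF}. We recall its basic properties.

\begin{lemma}\label{lem:Theta}
For $\re z\geq0$ and $v\in\CC^n$,
\begin{enumerate}[(a)]
\item $(zI-D)Z^{-1}=I-\Gamma F$ and $(zI-D)G=\Gamma\Theta$;
\item $I-\Theta^*\Theta=2x\,G^*G$ and $I-\Theta\Theta^*=2x\,FF^*$, so that $\|\Theta(z)\|\le1$;
\item $Fv$ and $v^*G$ belong to $H^2(\HH)$, and $\int_{\mathbb{R}}\|F(\ii\xi)v\|^2d\xi=\int_{\mathbb{R}}\|v^*G(\ii\xi)\|^2d\xi=2\pi\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $zI-D=Z-\Gamma\Gamma^*$. Part (b) follows by expanding the products and using $Z+Z^*-\Gamma\Gamma^*=2xI$. The function $Fv$ is the Laplace transform of $\Gamma^*e^{-tD^*}v$, and
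\[
\|\Gamma^*e^{-tD^*}v\|^2=-\frac{d}{dt}\|e^{-tD^*}v\|^2 .
\]
Since $e^{-tD^*}\to0$ as $t\to\infty$, Plancherel's theorem gives (c) for $Fv$. The same argument applies to $v^*G$.
\end{proof}

\section{Main results}\label{sec:main}

Cauchy's formula expresses $(D+sI)^{-1}$ as a contour integral of $(z+s)^{-1}(zI-D)^{-1}$. A quadrature rule turns this into a matrix of the form \eqref{eq:R}, but every node costs $n$ solves, because the resolvent has full rank. We instead tile $\HH$ by squares, and on each square we remove the poles of the resolvent by a correction of low rank. Only the jumps across the edges remain in Cauchy's formula, and their ranks add up to $\mathcal{O}(n)$.

Until the statement of Theorem \ref{thm:main}, $D$ is accretive and has all its eigenvalues in $\HH$.

\subsection{Counting small singular values}\label{sub:count}

The following estimate is the source of the linear count. For scalar inner functions, integrals of this kind were studied by Ahern \cite{Ahern}.

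\begin{proposition}\label{prop:area}
We have
\[
\int_\HH\|I-\Theta(z)^*\Theta(z)\|_F^2\,\frac{dx\,d\xi}{x^2}\le8\pi n .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:Theta}(b), $\|I-\Theta^*\Theta\|_F^2=4x^2\|GG^*\|_F^2$. Put
\[
\Sigma(t)=e^{-tD^*}\Gamma\Gamma^*e^{-tD}=-\frac{d}{dt}\big(e^{-tD^*}e^{-tD}\big),\qquad
P_x=\int_0^\infty e^{-2xr}\,\Sigma(r)\,dr .
\]
Then $\Sigma(t)\succeq0$ and $\int_0^\infty\Sigma(t)\,dt=I_n$. Hence $0\preceq P_x\preceq I_n$, and $P_x^2\preceq P_x$.

Fix $x>0$. The function $\xi\mapsto G(x+\ii\xi)$ is the Fourier transform of $e^{-xt}e^{-tD^*}\Gamma$, $t\ge0$. Therefore $GG^*$ is the Fourier transform of the function $k$ given by $k(t)=e^{-xt}e^{-tD^*}P_x$ and $k(-t)=k(t)^*$ for $t\ge0$. By Plancherel's theorem,
\begin{align*}
\int_{\mathbb{R}}\|GG^*\|_F^2\,d\xi
&=4\pi\int_0^\infty e^{-2xt}\tr\big(e^{-tD^*}P_x^2e^{-tD}\big)\,dt\\
&\le4\pi\int_0^\infty\!\!\int_0^\infty e^{-2x(t+r)}\tr\Sigma(t+r)\,dr\,dt
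=4\pi\int_0^\infty te^{-2xt}\tr\Sigma(t)\,dt .
\end{align*}
Integration over $x>0$ gives $\int_\HH\|GG^*\|_F^2\,dx\,d\xi\le2\pi\int_0^\infty\tr\Sigma(t)\,dt=2\pi n$.
\end{proof}

For each $j\in\mathbb{Z}$, divide the strip $2^j\le x\le2^{j+1}$ into the closed squares of the lattice $2^{j-4}(\mathbb{Z}+\ii\mathbb{Z})$. We call them the squares of level $j$. A square $Q$ has center $z_Q$ and side length $\ell_Q$. We put
\[
x_Q=\re z_Q,\qquad \Delta_Q=\{z:|z-z_Q|\le x_Q/5\}.
\]
Note that $\ell_Q\le x_Q/16$ and $Q\subset\Delta_Q$. Cauchy's estimate gives $\|\Theta'(z)\|\le1/\re z$, and so
\begin{equation}\label{eq:osc}
\|\Theta(z)-\Theta(z_Q)\|\le\tfrac14,\qquad z\in\Delta_Q .
\end{equation}
Let $r_Q$ be the number of singular values of $\Theta(z_Q)$ that are smaller than $\frac12$. We call $Q$ \emph{active} if $r_Q>0$.

\begin{lemma}\label{lem:count}
We have $\sum_Qr_Q\le Cn$. Moreover, let $\mathcal{F}$ consist of the active squares and of the squares that share a segment with an active square. Then every vector-valued $f\in H^2(\HH)$ satisfies
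\begin{equation}\label{eq:bessel}
\sum_{Q\in\mathcal{F}}x_Q\max_{\Delta_Q}\|f\|^2\le C\log(2n)\int_{\mathbb{R}}\|f(\ii\xi)\|^2\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:osc}, for $z\in Q$ at least $r_Q$ singular values of $\Theta(z)$ are at most $\frac34$. Hence $\|I-\Theta^*\Theta\|_F^2\ge(7/16)^2r_Q$ on $Q$. Since $\int_Qx^{-2}\,dx\,d\xi\ge2^{-10}$, Proposition \ref{prop:area} gives the first claim. In particular, $\mathcal{F}$ has at most $Cn$ members.

Choose $\zeta_Q\in\Delta_Q$ at which $\|f\|$ is largest, and let $\mu=\sum_{Q\in\mathcal{F}}x_Q\delta_{\zeta_Q}$. Consider a box $S=\{0<x\le t,\ \xi_0\le\xi\le\xi_0+t\}$. If $Q$ has level $j$ and $\zeta_Q\in S$, then $2^j\le x_Q\le5t/4$, and $z_Q$ is within distance $t/4$ of $S$. There are at most $Ct2^{-j}$ such squares, so each level contributes at most $Ct$ to $\mu(S)$. At most $C\log(2n)$ levels satisfy $t/n\le2^j\le5t/4$. All lower levels together contribute at most $Cn\cdot2t/n$. Thus $\mu(S)\le Ct\log(2n)$, and Lemma \ref{lem:Carleson} yields \eqref{eq:bessel}.
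\end{proof}

\subsection{GMRES - a preconditioner for every accretive time matrix}\label{sub:general}

Let $\Theta(z_Q)=\sum_i\sigma_iu_iv_i^*$ be a singular value decomposition, and put
\[
W_Q=\sum_{\sigma_i<1/2}u_iv_i^*,\qquad \Theta_Q(z)=\Theta(z)+W_Q .
\]
Lifting small singular values by a term of low rank is a standard device in spectral theory \cite{SZ}. We have $\rank W_Q=r_Q$ and $\|W_Q\|\le1$. All singular values of $\Theta_Q(z_Q)$ are at least $\frac12$, so \eqref{eq:osc} gives
\begin{equation}\label{eq:inv}
\|\Theta_Q(z)^{-1}\|\le4,\qquad z\in\Delta_Q .
\end{equation}
Our local substitute for the resolvent of $D$ is
\begin{equation}\label{eq:RQ}
R_Q(z)=Z^{-1}+\big(G(z)-F(z_Q)^*W_Q\big)\,\Theta_Q(z)^{-1}F(z),
\end{equation}
which is analytic in a neighborhood of $\Delta_Q$. Since $F(z_Q)^*=(\bar z_QI+D)^{-1}\Gamma$, we have
\[
(zI-D)F(z_Q)^*=(z+\bar z_Q)F(z_Q)^*-\Gamma .
\]
Together with Lemma \ref{lem:Theta}(a), this gives
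\begin{align}
(zI-D)R_Q(z)&=I-\Gamma F+\big(\Gamma\Theta+\Gamma W_Q-(z+\bar z_Q)F(z_Q)^*W_Q\big)\Theta_Q^{-1}F\nonumber\\
&=I-(z+\bar z_Q)\,F(z_Q)^*W_Q\,\Theta_Q(z)^{-1}F(z).\label{eq:defect}
\end{align}
In particular, if $Q$ is not active, then $D$ has no eigenvalue in $\Delta_Q$ and $R_Q(z)=(zI-D)^{-1}$.

An \emph{edge} is a segment $E=Q\cap Q'$ of positive length $\ell_E$, where at least one of the squares $Q,Q'$ is active. We orient $E$ so that $Q$ lies on its left. Each square borders at most five edges, and $\ell_E=\min(\ell_Q,\ell_{Q'})$. Let $\Delta_E$ be the closed disc of radius $2\ell_E$ about the midpoint of $E$. Since $(2+2^{-1/2})/16<1/5$, we have $\Delta_E\subset\Delta_Q\cap\Delta_{Q'}$. On $\Delta_E$, the jump across $E$ factors as
\begin{equation}\label{eq:jump}
J_E(z):=R_{Q'}(z)-R_Q(z)=L_E(z)M_E(z)F(z),
\end{equation}
where
\[
L_E=\begin{bmatrix}G&F(z_Q)^*&F(z_{Q'})^*\end{bmatrix},\qquad
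M_E=\begin{bmatrix}\Theta_{Q'}^{-1}-\Theta_Q^{-1}\\ W_Q\Theta_Q^{-1}\\ -W_{Q'}\Theta_{Q'}^{-1}\end{bmatrix}.
\]
By \eqref{eq:inv} and the identity $\Theta_{Q'}^{-1}-\Theta_Q^{-1}=\Theta_{Q'}^{-1}(W_Q-W_{Q'})\Theta_Q^{-1}$,
\begin{equation}\label{eq:ME}
\|M_E(z)\|\le10,\qquad \rank M_E(z)\le2(r_Q+r_{Q'}),\qquad z\in\Delta_E .
\end{equation}
Next, apply \eqref{eq:bessel} to the functions $Fv$ and $v^*G$, and use Lemma \ref{lem:Theta}(c). For every $v\in\CC^n$, we obtain
\begin{equation}\label{eq:edgebessel}
\sum_E\ell_E\max_{\Delta_E}\|Fv\|^2+\sum_E\ell_E\max_{\Delta_E}\|v^*L_E\|^2\le C\log(2n)\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:cauchy}
If $\varphi$ is analytic in $\HH$, then
\[
\varphi(D)=\frac1{2\pi\ii}\sum_E\int_E\varphi(z)J_E(z)\,dz .
\]
\end{lemma}

\begin{proof}
Let $U$ be the union of the finitely many active squares. No eigenvalue of $D$ lies in an inactive square, so all eigenvalues lie in the interior of $U$. Each $R_Q$ is analytic near $Q$. Therefore
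\[
2\pi\ii\,\varphi(D)=\int_{\partial U}\varphi(z)(zI-D)^{-1}dz-\sum_{Q\text{ active}}\int_{\partial Q}\varphi(z)R_Q(z)\,dz .
\]
An edge between two active squares occurs twice in the sum, with opposite orientations, and contributes $\int_E\varphi J_E\,dz$. On an edge between an active and an inactive square, the resolvent coincides with the function \eqref{eq:RQ} of the inactive one. Such an edge therefore contributes $\int_E\varphi J_E\,dz$ as well.
\end{proof}

We can now prove the main result. It involves the stability constant of the scheme,
\[
s_D=\sup_{s\in\HH}\|(D+sI)^{-1}\|\in(0,\infty].
\]

\begin{theorem}\label{thm:main}
Let $D\in\CC^{n\times n}$ be accretive, and let $0<\eta\le\frac12$. There exist $X\in\CC^{n\times N}$, $Y\in\CC^{N\times n}$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$, depending only on $D$ and $\eta$, with the following properties.
\begin{enumerate}[(a)]
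\item $N\le Cn\log\big(\log(2n)/\eta\big)$.
\item $\|X\|^2\le C\log(2n)$ and $\|Y\|^2\le C\log(2n)$.
\item $\re\lambda_j\ge1/(7s_D)$ for all $j$.
\item Let $K$ be an accretive matrix of any size for which $\cT$ in \eqref{eq:T} is nonsingular. Then $\cR$ in \eqref{eq:R} is well defined, and $\|I-\cT\cR\|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: imaginary eigenvalues.} Suppose that $Dv=\ii\xi v$ with $\xi$ real and $v\neq0$. Then $v^*(D+D^*)v=0$, so $(D+D^*)v=0$ and $D^*v=-\ii\xi v$. Hence $D$ is unitarily similar to the direct sum of an imaginary diagonal matrix and an accretive matrix with all eigenvalues in $\HH$. For the first summand, take $X=Y=I$ and let $\Lambda$ be the summand itself. The corresponding shifted matrices are nonsingular because $\cT$ is, and they are inverted exactly. It remains to treat the case in which all eigenvalues of $D$ lie in $\HH$.

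\emph{Step 2: construction.} On each edge $E$, take the $q$-point Gauss--Legendre rule, with nodes $z_{E,i}$ and complex weights $w_{E,i}$. Then $\sum_i|w_{E,i}|=\ell_E$. By \eqref{eq:ME} and the singular value decomposition, we can write $M_E(z_{E,i})=A_{E,i}B_{E,i}$, where the inner dimension is at most $2(r_Q+r_{Q'})$ and both factors have norm at most $\sqrt{10}$. Choose $c_{E,i}$ with $c_{E,i}^2=w_{E,i}/(2\pi\ii)$.

Let $X$ have the block columns $c_{E,i}L_E(z_{E,i})A_{E,i}$, let $Y$ have the block rows $c_{E,i}B_{E,i}F(z_{E,i})$, and let $\Lambda$ have the diagonal blocks $z_{E,i}I$. By \eqref{eq:jump},
\begin{equation}\label{eq:quad}
X\varphi(\Lambda)Y=\frac1{2\pi\ii}\sum_E\sum_{i=1}^qw_{E,i}\,\varphi(z_{E,i})J_E(z_{E,i})
\end{equation}
for every function $\varphi$ on $\HH$. Lemma \ref{lem:count} gives
\begin{equation}\label{eq:N}
N\le10q\sum_Qr_Q\le Cnq .
\end{equation}
Furthermore,
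\[
\|Yv\|^2\le\frac{10}{2\pi}\sum_E\ell_E\max_{\Delta_E}\|Fv\|^2,\qquad
\|v^*X\|^2\le\frac{10}{2\pi}\sum_E\ell_E\max_{\Delta_E}\|v^*L_E\|^2 .
\]
Thus (b) follows from \eqref{eq:edgebessel}, for every $q$.

\emph{Step 3: location of the shifts.} We have
\[
GG^*\preceq Z^{-1}(Z+Z^*)(Z^{-1})^*=Z^{-1}+(Z^{-1})^*,
\]
so $\|G\|^2\le2s_D$ on $\HH$. If $Q$ is active, then $2x_Q\|G(z_Q)\|^2>\frac34$ by Lemma \ref{lem:Theta}(b). Hence $x_Q>3/(16s_D)$. Every node lies in $\Delta_Q$ for some active $Q$, so its real part is at least $\frac45x_Q\geq3/(20s_D)$. This proves (c).

\emph{Step 4: the residual for scalar $K$.} Let $s\in\HH$, and put
\[
\Psi(s)=I-(D+sI)X(\Lambda+sI)^{-1}Y .
\]
Apply Lemma \ref{lem:cauchy} and \eqref{eq:quad} with $\varphi(z)=1/(z+s)$. They show that $2\pi\ii\,\Psi(s)$ is the sum, over all edges, of the quadrature errors for the integrands $(z+s)^{-1}(D+sI)J_E(z)$. By \eqref{eq:defect},
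\[
\frac{(D+sI)J_E}{z+s}=J_E-\frac{(zI-D)J_E}{z+s}
=L_E\diag\Big(I,\ \Big(1-\frac{z+\bar z_Q}{z+s}\Big)I,\ \Big(1-\frac{z+\bar z_{Q'}}{z+s}\Big)I\Big)M_EF .
\]
On $\Delta_Q$ we have $|z+\bar z_Q|\le\frac{11}5x_Q$ and $|z+s|\ge\frac45x_Q$, and likewise for $Q'$. Hence the block diagonal factor has norm less than $4$ on $\Delta_E$, uniformly in $s$.

Let $f$ be a scalar function that is analytic near $\Delta_E$. In its Taylor series about the midpoint of $E$, the term of degree $k$ is bounded on $E$ by $4^{-k}\max_{\Delta_E}|f|$. The Gauss rule is exact for degrees below $2q$, so its error is at most
\[
2\ell_E\sum_{k\ge2q}4^{-k}\max_{\Delta_E}|f|\le3\ell_E\,16^{-q}\max_{\Delta_E}|f| .
\]
For $u,v\in\CC^n$, the Cauchy--Schwarz inequality and \eqref{eq:edgebessel} now give
\[
|v^*\Psi(s)u|\le C\,16^{-q}\sum_E\ell_E\max_{\Delta_E}\|v^*L_E\|\max_{\Delta_E}\|Fu\|
\le C\,16^{-q}\log(2n)\,\|u\|\,\|v\| .
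\]
Let $q$ be the smallest positive integer for which $C\,16^{-q}\log(2n)\le\eta$. Then $\|\Psi(s)\|\le\eta$ on $\HH$, and (a) follows from \eqref{eq:N}.

\emph{Step 5: general $K$.} The shifts lie in $\HH$, so the matrices $\lambda_jI+K$ are nonsingular. We have $I-\cT\cR=\Psi(K)$, and Lemma \ref{lem:vN} gives (d).
\end{proof}

By (d), both the stationary iteration and the generalized minimal residual (GMRES) method for $\cT$, with $\cR$ applied on the right, reduce the Euclidean residual by at least the factor $\eta$ in every step. If $D$ has no imaginary eigenvalue, then $\cT$ is nonsingular for every accretive $K$.

Clearly (d) forces $N\ge n$. The next result shows that the factor $\log(1/\eta)$ in (a) is needed too, unless the transforms are allowed to be large.

\begin{proposition}\label{prop:lower}
For every even $n$, there is an accretive $D\in\CC^{n\times n}$ with the following property. Suppose that $\re\lambda_j\ge0$ for all $j$, that $\|X\|\,\|Y\|\le\kappa$ with $\kappa\ge1$, and that $\|I-\cT\cR\|\le\eta$ for every scalar $K=s\in\HH$. Then
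\[
N\ge\frac{n\log(1/(25\eta))}{C+2\log\kappa}.
\]
\end{proposition}

\begin{proof}
Let $\mu_k=1+4k\ii$ for $k=1,\dots,n/2$, and let $D$ be the direct sum of the blocks $\big[\begin{smallmatrix}\mu_k&0\\1&\mu_k\end{smallmatrix}\big]$. Then $D+D^*\succeq I$, so $s_D\le2$. Hence $X(\Lambda-zI)^{-1}Y-(D-zI)^{-1}$ has norm at most $2\eta$ for $\re z<0$. The $(2,1)$ entry of its $k$th diagonal block has the form
\[
g_k(z)=\sum_{j=1}^N\frac{a_{kj}}{\lambda_j-z}+\frac1{(z-\mu_k)^2},\qquad \sum_j|a_{kj}|\le\kappa ,
\]
and $|g_k|\le2\eta$ on the imaginary axis. Let $B(z)=\prod_{\lambda_j\in\HH}(z-\lambda_j)/(z+\bar\lambda_j)$. By the maximum principle,
\[
|g_k(z)B(z)|\,\Big|\frac{z-\mu_k}{z+\bar\mu_k}\Big|^2\le2\eta,\qquad z\in\HH .
\]
Let $0<r<1/(2\kappa)$ be different from all the numbers $|\lambda_j-\mu_k|$. Then
\[
\Big|\frac1{2\pi\ii}\int_{|z-\mu_k|=r}(z-\mu_k)g_k(z)\,dz\Big|
=\Big|1-\sum_{|\lambda_j-\mu_k|<r}a_{kj}(\lambda_j-\mu_k)\Big|\ge\frac12 .
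\]
On this circle $|z+\bar\mu_k|\le\frac52$. The last two displays show that it contains a point $z_k$ with $|B(z_k)|\le25\eta$. Therefore
\begin{equation}\label{eq:green}
\frac n2\log\frac1{25\eta}\le\sum_{\lambda_j\in\HH}\ \sum_{k=1}^{n/2}\log\Big|\frac{z_k+\bar\lambda_j}{z_k-\lambda_j}\Big| .
\end{equation}

Fix $j$. If $|\lambda_j-\mu_k|\ge2$, then $|z_k-\lambda_j|\ge\frac34|\lambda_j-\mu_k|\ge\frac38|\lambda_j+\bar\mu_k|$, and the corresponding term is
\[
\frac12\log\Big(1+\frac{4\re z_k\,\re\lambda_j}{|z_k-\lambda_j|^2}\Big)
\le\frac{C\re\lambda_j}{(1+\re\lambda_j)^2+(\im\lambda_j-4k)^2}.
\]
The sum of these bounds over $k$ is at most $C$. At most one $k$ satisfies $|\lambda_j-\mu_k|<2$. Its term is at most $\log\big(5/\big|r-|\lambda_j-\mu_k|\big|\big)$, and the mean of this bound over $0<r<1/(2\kappa)$ is at most $\log(20e\kappa)$. Inserting these bounds in \eqref{eq:green} and averaging over $r$ gives $\frac n2\log(1/(25\eta))\le N(C+\log\kappa)$.
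\end{proof}

For $\kappa=C\log(2n)$ and $\eta\le\min\{1/625,1/\log(2n)\}$, the upper and lower bounds on $N$ differ by a factor $\mathcal{O}(\log\log n)$ as $n\to\infty$.

\subsection{MINRES - the optimal control system}\label{sub:minres}

Since Theorem \ref{thm:main}(d) is a bound in norm, it can be combined directly with the matching approximation of the Schur complement due to Pearson and Wathen \cite{PW}. Let $\cR_\alpha$ be the matrix \eqref{eq:R} with $K$ replaced by $K+\alpha I_m$, and define
\[
\cW=\begin{bmatrix}I&0\\ \alpha^{-1}\cT&I\end{bmatrix}
\begin{bmatrix}\alpha^{1/2}\cR_\alpha&0\\0&\alpha^{-1/2}I\end{bmatrix},\qquad
\cP^{-1}=\cW\cW^* .
\]
A product with $\cP^{-1}$ takes two rounds of $N$ independent solves. The matrices $X,\Lambda,Y$ do not depend on $\gamma$.

\begin{theorem}\label{thm:minres}
Let $D$ and $K$ be accretive, let $\gamma>0$, and let $X,\Lambda,Y$ be as in Theorem \ref{thm:main}. Then $\cP$ is Hermitian positive definite, and the eigenvalues of $\cP^{-1}\cA$ lie in
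\[
\{-1\}\cup\big[\tfrac12(1-\eta)^2,\ (1+\eta)^2\big].
\]
For $\eta=1/20$, the residuals of MINRES for \eqref{eq:A} with the preconditioner $\cP$ satisfy
\[
\|\mathbf{r}_k\|_{\cP^{-1}}\le20\cdot4^{-k}\,\|\mathbf{r}_0\|_{\cP^{-1}},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
The matrix $\cT$ is accretive, so $\cT+\alpha I$ is nonsingular and $\|I-(\cT+\alpha I)\cR_\alpha\|\le\eta$. Hence $\cR_\alpha$ and $\cW$ are nonsingular. The matrix $\cP^{-1}\cA$ is similar to
\[
\cW^*\cA\cW=\begin{bmatrix}\cR_\alpha^*(\cT^*\cT+\alpha^2I)\cR_\alpha&0\\0&-I\end{bmatrix}.
\]
Since $0\le2\alpha\re(\mathbf{v}^*\cT\mathbf{v})\le\|\cT\mathbf{v}\|^2+\alpha^2\|\mathbf{v}\|^2$, we have
\[
\tfrac12\|(\cT+\alpha I)\mathbf{v}\|^2\le\|\cT\mathbf{v}\|^2+\alpha^2\|\mathbf{v}\|^2\le\|(\cT+\alpha I)\mathbf{v}\|^2 .
\]
Taking $\mathbf{v}=\cR_\alpha\mathbf{w}$ gives the eigenvalue inclusion.

For $\eta=1/20$, the interval is $[a,b]=[0.45125,1.1025]$, and $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)<\frac14$. Let $p_{k-1}$ be the Chebyshev polynomial of degree $k-1$ for $[a,b]$, normalized by $p_{k-1}(0)=1$. The residual polynomial $(1+t)p_{k-1}(t)$ vanishes at $-1$. On $[a,b]$ its modulus is at most $2(1+b)4^{1-k}\le20\cdot4^{-k}$.
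\end{proof}

\subsection{GMRES - complex $\omega$ for the Crank--Nicolson method}\label{sub:CN}

Let $\tau_1,\dots,\tau_n>0$ be arbitrary step sizes. For nodal values $y^{(0)},\dots,y^{(n)}$, consider the scaled averages and differences
\[
v_k=\sqrt{\tau_k}\,\frac{y^{(k)}+y^{(k-1)}}2,\qquad v_k'=\frac{y^{(k)}-y^{(k-1)}}{\sqrt{\tau_k}} .
\]
Put $h_k=2(-1)^k/\sqrt{\tau_k}$ and $a_k=2/\tau_k=h_k^2/2$. By induction, $(-1)^ky^{(k)}=y^{(0)}+\sum_{j\le k}h_jv_j$. It follows that $v'=Dv+y^{(0)}h$, where $D$ is lower triangular with
\[
D_{kk}=a_k,\qquad D_{kj}=h_kh_j\quad(j<k).
\]
This is the Crank--Nicolson time matrix. It satisfies $D+D^\top=hh^\top$, so we can take $\Gamma=h$ in \eqref{eq:Theta}. The characteristic function is then scalar:
\begin{equation}\label{eq:blaschke}
\Theta(z)=\frac{\det(zI-D)}{\det(zI+D^\top)}=\prod_{k=1}^n\frac{z-a_k}{z+a_k}.
\end{equation}

Let $w=(-1)^n\omega\ne1$. The condition $y^{(0)}=\omega y^{(n)}$ reads $y^{(0)}=w(y^{(0)}+h^\top v)$. It gives $v'=D_\omega v$, where
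\[
D_\omega=D+\frac w{1-w}\,hh^\top=-D^\top+\frac1{1-w}\,hh^\top .
\]
For equal steps $\tau$, the matrix $\tau D_\omega$ is the $\omega$-circulant matrix of \cite{FH} with $\theta=\frac12$. On a general mesh, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
(zI-D_\omega)^{-1}=Z^{-1}+\frac{G(z)F(z)}{\Theta(z)-w},\qquad
\det(zI-D_\omega)=\frac{\Theta(z)-w}{1-w}\,\det Z .
\end{equation}

\begin{remark}
Compare \eqref{eq:SM} with \eqref{eq:RQ}. The partial isometry $-W_Q$ plays the role of a matrix-valued $\omega$ of modulus one, chosen separately on each square.
\end{remark}

\begin{theorem}\label{thm:CN}
Let $D$ be the Crank--Nicolson time matrix on an arbitrary mesh, and let $|\omega|<1$ with $\im\omega\ne0$.
\begin{enumerate}[(a)]
\item We have $D_\omega=V\diag(z_1,\dots,z_n)V^{-1}$ with $z_j\in\HH$ and
\[
\|V\|\,\|V^{-1}\|\le\frac1{|\omega|\sqrt{|\im\omega|}} .
\]
\item Let $K$ be accretive and $\cP_\omega=D_\omega\otimes I_m+I_n\otimes K$. Apply GMRES to $\cT\mathbf{y}=\mathbf{f}$, with the right preconditioner $\cP_\omega$ and the initial guess $\cP_\omega^{-1}\mathbf{f}$. Then $\|\mathbf{r}_k\|\le|\omega|^k\|\mathbf{r}_0\|$.
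\end{enumerate}
\end{theorem}

The proof of (a) starts from the case $|\omega|=1$, where the eigenvectors form one of Clark's orthogonal bases \cite{Clark}. It passes to $|\omega|<1$ by the maximum principle, after the zeros of $\Theta'$ have been divided out. See \cite{Dyakonov} for this factorization of the derivative of an inner function.

\begin{proof}
(a) \emph{Step 1: critical points.} In Steps 1 and 2, we list the numbers $a_k$ in increasing order, which does not change \eqref{eq:blaschke}. We have $\Theta'/\Theta=\sum_k2a_k/(z^2-a_k^2)$. The $n-1$ zeros of the polynomial $\sum_ka_k\prod_{l\ne k}(t-a_l^2)$ interlace the $a_k^2$. This follows from a count of sign changes when the $a_k$ are distinct, and by continuity in general. Hence, with $a=\sum_ka_k$,
\[
\Theta'(z)=2a\,\frac{\prod_{k=1}^{n-1}(z^2-c_k^2)}{\prod_{k=1}^n(z+a_k)^2},\qquad a_k\le c_k\le a_{k+1}.
\]
Define $B(z)=\prod_{k=1}^{n-1}(z-c_k)/(z+c_k)$.

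\emph{Step 2: a lower bound for $B$.} Suppose that $\Theta(z)=w$, so that $z\in\HH$. We claim that
\begin{equation}\label{eq:Blower}
|B(z)|\ge\delta:=|\omega|\sqrt{|\im\omega|}.
\end{equation}
For $t>0$, put $\rho(t)=|z-t|/|z+t|<1$. Fix $k$, and let $b=\Theta(c_k)\in(-1,1)$. The function $(\Theta-b)/(1-b\Theta)$ is bounded by one on $\HH$ and vanishes at $c_k$ to order at least two. By the Schwarz lemma, its value $\beta=(w-b)/(1-bw)$ at $z$ satisfies $|\beta|\le\rho(c_k)^2$. Since $b$ is real,
\[
\frac{|\beta|}{1-|\beta|^2}\ge\frac{|\im\beta|}{1-|\beta|^2}=\frac{|\im w|}{1-|w|^2}\ge\frac{|\im w|}{1-|\im w|^2}.
\]
Thus $|\beta|\ge|\im w|$, and $\rho(c_k)\ge\sqrt{|\im\omega|}$ for every $k$.

The function $\rho$ decreases on $(0,|z|]$ and increases on $[|z|,\infty)$. Therefore $\rho(c_k)\ge\rho(a_{k+1})$ if $a_{k+1}\le|z|$, and $\rho(c_k)\ge\rho(a_k)$ if $a_k>|z|$. These comparisons use each factor of $|w|=\prod_l\rho(a_l)$ at most once, and they cover all but at most one index $k$. For that index we use $\rho(c_k)\ge\sqrt{|\im\omega|}$. Multiplying the inequalities gives \eqref{eq:Blower}.

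\emph{Step 3: the eigenvectors.} By \eqref{eq:SM}, the eigenvalues $z_j$ of $D_\omega$ are the solutions of $\Theta(z)=w$. They are simple by \eqref{eq:Blower}, and their spectral projections are the residues
\begin{equation}\label{eq:proj}
\Pi_j=G(z_j)F(z_j)/\Theta'(z_j).
\end{equation}
Let $V$ have the columns $G(z_j)/\sqrt{\Theta'(z_j)}$. Since $\sum_j\Pi_j=I$, its inverse has the rows $F(z_j)/\sqrt{\Theta'(z_j)}$. Fix $v\in\CC^n$, and let $f$ be either $Fv$ or $v^*G$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{j=1}^n\frac{|f(z_j)|^2}{|\Theta'(z_j)|}\le\frac{\|v\|^2}\delta .
\end{equation}

\emph{Step 4: the maximum principle.} We have $f=p/\prod_k(z+a_k)$ for a polynomial $p$ of degree at most $n-1$. Hence
\[
\chi:=\frac{f^2B}{\Theta'}=\frac{p^2}{2a\prod_{k=1}^{n-1}(z+c_k)^2}
\]
is analytic on $\overline\HH\cup\{\infty\}$. For $|\nu|\le1$, let $U(\nu)$ be the sum of $|\chi(z)|$ over the $n$ solutions $z\in\overline\HH\cup\{\infty\}$ of $\Theta(z)=\nu$, counted with multiplicity. The function $U$ is continuous on the closed unit disc. Away from the finitely many critical values of $\Theta$, it is locally a sum of moduli of analytic functions. It is therefore subharmonic in the open disc.

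Let $|\nu|=1$ and $\nu\ne1$. The solutions $\zeta_j$ of $\Theta(z)=\nu$ are imaginary, so they are simple and $|B(\zeta_j)|=1$. Since $\re(1-\nu)^{-1}=\frac12$, the matrix $-D^\top+(1-\nu)^{-1}hh^\top$ is skew-Hermitian. Its spectral projections $\widehat\Pi_j$ are given by \eqref{eq:proj} with $\zeta_j$ in place of $z_j$, and they are orthogonal. Lemma \ref{lem:Theta}(b) gives $\|F\|=\|G\|$ on $\HH$, and by continuity on the imaginary axis. Together with $\|\widehat\Pi_j\|=1$, this yields $\|F(\zeta_j)\|^2=\|G(\zeta_j)\|^2=|\Theta'(\zeta_j)|$. For either choice of $f$, we conclude that
\[
U(\nu)=\sum_j\frac{|f(\zeta_j)|^2}{|\Theta'(\zeta_j)|}=\sum_j\|\widehat\Pi_jv\|^2=\|v\|^2 .
\]
By continuity this also holds at $\nu=1$. The maximum principle gives $U(w)\le\|v\|^2$, and \eqref{eq:goal} follows from \eqref{eq:Blower}.

(b) As in the usual analysis of wrap-around iterations \cite{GanderWu}, we reduce the iteration to its boundary data. Both $\cT$ and $\cP_\omega$ have their eigenvalues in $\HH$. Put $\mathcal{H}=h\otimes I_m$, which is a multiple of an isometry. Since $\cP_\omega-\cT=\frac w{1-w}\mathcal{H}\mathcal{H}^\top$, the residual $\mathbf{r}_0=(\cP_\omega-\cT)\cP_\omega^{-1}\mathbf{f}$ lies in the range of $\mathcal{H}$.

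Let $\Phi=\Theta(K)$. The identity $h^\top(D+sI)^{-1}h=1-\Theta(s)$ gives $\mathcal{H}^\top\cT^{-1}\mathcal{H}=I-\Phi$. Hence $\cP_\omega\cT^{-1}\mathcal{H}=\mathcal{H}(I-w\Phi)/(1-w)$, and
\[
\Big(I-\frac{1-|w|^2}{1-w}\,\cT\cP_\omega^{-1}\Big)\mathcal{H}=w\,\mathcal{H}\,(\bar wI-\Phi)(I-w\Phi)^{-1}.
\]
By Lemma \ref{lem:vN}, $\|(\bar wI-\Phi)(I-w\Phi)^{-1}\|\le1$. The residual polynomial $\big(1-\frac{1-|w|^2}{1-w}t\big)^k$ now gives the stated bound.
\end{proof}

For example, $\omega=\ii/10$ gains one decimal digit per iteration with $\|V\|\,\|V^{-1}\|<32$, for every mesh and every accretive $K$.

\subsection{Implementation}\label{sub:impl}

The product $\mathbf{w}=\cR\mathbf{v}$ is formed as follows.
\begin{enumerate}[1.]
\item Transform in time: $\widetilde{\mathbf{v}}=(Y\otimes I_m)\mathbf{v}$.
\item Solve $(\lambda_jI_m+K)\widetilde{\mathbf{w}}_j=\widetilde{\mathbf{v}}_j$ for $j=1,\dots,N$ in parallel.
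\item Transform back: $\mathbf{w}=(X\otimes I_m)\widetilde{\mathbf{w}}$.
\end{enumerate}
Steps 1 and 3 are dense matrix products. They take $\mathcal{O}(mnN)$ operations and have logarithmic parallel depth. Suppose that $s_D<\infty$ and that each system in Step 2 is solved with relative residual at most $\varepsilon$. By Theorem \ref{thm:main}(b) and (c), the resulting error in $\mathbf{w}$ is at most $C\varepsilon\log(2n)\,s_D\|\mathbf{v}\|$. This bound does not deteriorate as $\eta\to0$.

The set-up uses only $D$ and matrices of order $\mathcal{O}(n)$. It is a finite computation, since every active square satisfies $x_Q>3/(16s_D)$ and $|z_Q|<8\|D\|$. The second inequality follows from $2x_Q\|G(z_Q)\|^2>\frac34$ and the bound $\|G(z)\|^2\le2\|D\|/(|z|-\|D\|)^2$ for $|z|>\|D\|$.

For $\cP_\omega^{-1}$, the same three steps apply with $N=n$, $X=V$ and $Y=V^{-1}$. Triangular substitution gives the entries
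\[
F_k(z)=\frac{h_k}{z+a_k}\prod_{l<k}\frac{z-a_l}{z+a_l},\qquad
G_k(z)=\frac{h_k}{z+a_k}\prod_{l>k}\frac{z-a_l}{z+a_l}.
\]
Once the eigenvalues are known, $V$ and $V^{-1}$ are thus available in $\mathcal{O}(n^2)$ operations, without a matrix inversion.

\section{Examples}\label{sec:examples}

The first two examples exhibit schemes to which Theorems \ref{thm:main} and \ref{thm:minres} apply. The last two show the limits of the plain wrap-around condition.

\begin{example}[Runge--Kutta methods]
Consider a Runge--Kutta method with a nonsingular coefficient matrix $A$ and positive weights $b_i$. Suppose that it is algebraically stable, that is,
\[
M=\diag(b)A+A^\top\diag(b)-bb^\top\succeq0 .
\]
The Gauss, Radau IA, Radau IIA and Lobatto IIIC methods have these properties \cite{HW}. So does the $\theta$-method with $\theta\ge\frac12$, for which $A=\theta$ and $b=1$. In step $k$, the stage values $U_k$ and the stage derivatives $U_k'$ satisfy
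\[
U_k=y^{(k-1)}\mathbf{1}+\tau_kAU_k',\qquad y^{(k)}=y^{(k-1)}+\tau_kb^\top U_k' .
\]
Let $y^{(0)}=0$, and let $D$ be the matrix of the map $(U_k)_k\mapsto(U_k')_k$ when stage $i$ of step $k$ is scaled by $\sqrt{\tau_kb_i}$. Expanding $|y^{(k)}|^2-|y^{(k-1)}|^2$ and summing over all $p$ steps gives
\[
2\re\sum_{k=1}^p\tau_kU_k^*\diag(b)U_k'=|y^{(p)}|^2+\sum_{k=1}^p\tau_k^2(U_k')^*MU_k'\ge0 .
\]
Hence $D$ is accretive, and $n$ is the total number of stages. The steps are arbitrary, and the method may change from step to step.
\end{example}

\begin{example}[Galerkin methods]
Take piecewise polynomials of arbitrary degrees on an arbitrary mesh, with a basis that is orthonormal in $L^2(0,T)$. For the discontinuous Galerkin method, integration by parts shows that twice the real part of the quadratic form of $D$ is
\[
|y(T^-)|^2+|y(0^+)|^2+\sum_{0<t_k<T}|y(t_k^+)-y(t_k^-)|^2 .
\]
So $D$ is accretive. The same holds for the Galerkin matrix of the Riemann--Liouville derivative of order $\beta\in(0,1)$, because $\re(\ii\xi)^\beta\ge0$ for real $\xi$. Time-fractional problems on graded meshes are therefore covered as well.
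\end{example}

\begin{example}[Real $\omega$]\label{ex:real}
Take the Crank--Nicolson method with $n=2$. Then $\Theta'$ vanishes at $c=\sqrt{a_1a_2}$, and
\[
\Theta(c)=-\Big(\frac{\sqrt{\tau_1}-\sqrt{\tau_2}}{\sqrt{\tau_1}+\sqrt{\tau_2}}\Big)^2 .
\]
This value can be any number in $(-1,0]$. Taking each step twice replaces $\Theta$ by $\Theta^2$ and gives any number in $[0,1)$. If $\omega$ equals this critical value, the resolvent \eqref{eq:SM} has a multiple pole at $c$, because $F(c)$ and $G(c)$ are nonzero. Thus, for every real $\omega\in(-1,1)$, there is a mesh with at most four steps on which $D_\omega$ is not diagonalizable.
\end{example}

\begin{example}[Backward Euler]\label{ex:BE}
Let $n=2p\ge4$, with $\tau_k=1$ for $k\le p$ and $\tau_k=2$ for $k>p$. Let $\omega\ne0$, and let $D_\omega$ map $(\sqrt{\tau_k}\,y^{(k)})_k$ to $((y^{(k)}-y^{(k-1)})/\sqrt{\tau_k})_k$, where $y^{(0)}=\omega y^{(n)}$.

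Choose $\nu$ with $\nu^p=\omega$, and $\sigma$ with $\sigma^2=1+8\nu$ and $\re\sigma\ge0$. Put $z=(3+\sigma)/4$ and $r_k=1-\tau_kz$. Then $r_1=(1-\sigma)/4$ and $r_n=-(1+\sigma)/2$. Hence
\[
r_1r_n=\nu,\qquad r_1r_2\cdots r_n=\omega,\qquad |r_n|\ge2|r_1|,\qquad |r_n|^2\ge2|\nu| .
\]
It follows that $z$ is an eigenvalue of $D_\omega$, with right and left eigenvectors
\[
v_k=\sqrt{\tau_k}\,(r_1\cdots r_k)^{-1},\qquad u_k=\sqrt{\tau_k}\;r_1\cdots r_{k-1}.
\]
We have $|u^\top v|=p\,|1/r_1+2/r_n|\le n/|r_1|$ and $|v_pu_n|=\sqrt2\,|r_n|^{p-1}$. The eigenspaces of $D_\omega$ are one-dimensional. So if a matrix $V$ diagonalizes $D_\omega$, then $z$ is simple and has the spectral projection $vu^\top/(u^\top v)$. Consequently,
\[
\|V\|\,\|V^{-1}\|\ge\frac{|v_pu_n|}{|u^\top v|}\ge\frac{\sqrt2\,|\nu|\,|r_n|^{p-2}}n\ge\frac{2^{(n-2)/4}\sqrt{|\omega|}}n .
\]
On this same mesh, Theorem \ref{thm:main} gives $\|X\|\,\|Y\|\le C\log(2n)$.
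\end{example}

\section{Conclusions}\label{sec:concl}

Stable decoupling in time does not depend on Toeplitz structure. If the time matrix and the time-independent spatial matrix are accretive, a nonsingular all-at-once matrix can be inverted to any fixed accuracy by one round of nearly linearly many shifted solves, with transforms of logarithmic condition. For the control problem \eqref{eq:ocp}, this gives parameter-independent MINRES convergence for a wide class of schemes on arbitrary meshes. For the Crank--Nicolson method, a nonreal $\omega$ in the unit disc gives a well-conditioned diagonalization on every mesh with no additional solves.

We do not know whether the factor $\log(2n)$ in Theorem \ref{thm:main} can be removed. Two further tasks are to reduce the constant in the number of solves to a practical size, and to find transforms that can be applied stably in nearly linear time for one-step methods. Schemes whose time matrix is not accretive, such as backward differentiation formulas of order three and higher, are not covered by our analysis.

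\end{document}
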